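\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Short Proof of the Approximate Error Bound\\ for Random Codes in the Rare-Transition Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay constraints often force a wireless link to use codewords that last about as long as a fade.
For this situation, Hamidi-Sepehr, Chamberland and Pfister obtained an approximate upper bound on the probability of decoding failure that retains the initial and final channel states.
This article gives a short, self-contained proof of their result.
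As in their work, alphabets are finite, code symbols are drawn independently from one distribution, and a maximum-likelihood decoder knows the channel states.
The states are sampled at intervals of $1/N$, where $N$ is the block length, from a finite continuous-time Markov chain that is independent of the input.
Sampling rounds every jump time up to the grid.
Rounding these times one by one shows that the approximate bound is within an additive error $\sigma(\sigma+1)/N$ of a true upper bound, where $\sigma$ bounds the exit rates of the chain.
The argument needs neither weak convergence nor continuity of the limiting distribution, and the error term does not depend on the code rate or on Gallager's parameter.
\end{abstract}

\section{Introduction}

Real-time traffic leaves little room for long codewords.
When a codeword spans only a few changes of channel state, the quality of the channel does not average out during its transmission.
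The chance of a decoding failure then depends on the state in which the codeword begins, and the state in which it ends affects the next attempt.
An error bound meant for queueing analysis should keep both states in view.

The classical exponential bounds for random codes are due to Fano and Gallager~\cite{Fano,Gallager}.
Hamidi-Sepehr, Chamberland and Pfister adapted them to the rare-transition regime, where the probability of a state change is of order $1/N$ for block length $N$.
They first treated the two-state Gilbert-Elliott channel~\cite{HCP12}, building on the occupation-time formulas of Pedler~\cite{Pedler}, and then allowed any finite number of states~\cite{HCP14}.
In the latter work, Gallager's bound is written as a function of a weighted sum of state occupation times.
The main result, \cite[Prop.~4]{HCP14}, says that the distribution of this sum may be replaced by its counterpart for a continuous-time chain.
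In precise terms, the original bound and the resulting approximation converge to a common limit as $N$ grows.

The difficulty is that the function being averaged also changes with $N$, and it steepens into a step.
The proof in~\cite{HCP14}, which is the only one known to us, first shows that the occupation times converge almost surely, using Lebesgue's criterion for Riemann integrability.
It then passes to convergence in distribution and applies a mapping theorem for varying functions~\cite[Thm.~5.5]{Billingsley}.
This last step requires that the limiting distribution have no atom at the location of the step.
The description of the atoms appears in~\cite[Prop.~5]{HCP14}, where it is adapted from the theory of Markov rewards~\cite{Sericola}.

In this article, one elementary inequality replaces all of these steps.
Sampling a jump process amounts to rounding its jump times.
If there are $k$ such times and only one of them moves, the weighted sum follows a broken line with at most $k$ pieces.
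Gallager's bound, capped at one, is monotone on each piece, so its total variation is at most $k$ however steep it may be.
Rounding one time therefore costs at most $k/N$ on average, and rounding all of them costs at most $k^2/N$.
Under the assumptions of~\cite{HCP14}, which are restated below, this proves the result with an explicit additive error at every block length.
It also covers the code rates at which the step falls on an atom.

The tools we combine are classical.
Uniformization goes back to Jensen~\cite{Jensen}, and it is a standard way to study accumulated rewards~\cite{SouzaGail,Sericola}.
Replacing independent variables one at a time is Lindeberg's device~\cite{Lindeberg}, and bounding the error of a Riemann sum by total variation is a textbook estimate~\cite{PolyaSzego}.
Related approximation questions have been studied in other contexts.
Ganychenko and Kulik~\cite{GK} give rates for moments and analytic functions of sampled Markov integrals.
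Avikainen~\cite{Avikainen} treats functions of bounded variation when the limiting variable has a bounded density, which is not the case here.
Pemmasani~\cite{Pemmasani} obtains local limit theorems for the occupation counts of rarely switching chains.
None of these three works is used in our proof.

\section{Channel Model and Exponential Bound}
\label{section:Model}

The channel has finitely many states and finite input and output alphabets.
We write $S_0,\ldots,S_N$ for the states over one codeword.
At time $n$, input $x$ produces output $y$ with probability $P_{S_{n-1}}(y|x)$.
Given the states, the probability of receiving $\by$ when $\bx$ is sent is
\begin{equation*}
L(\by|\bx)=\prod_{n=1}^N P_{S_{n-1}}(y_n|x_n).
\end{equation*}
Let $q$ be a distribution on the input alphabet, put $q(\bx)=\prod_n q(x_n)$, and let $R\geq 0$ be the code rate in nats per channel use.

\begin{assumption} \label{assumption:Coding}
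The code has $M=\lceil e^{NR}\rceil$ codewords, drawn independently according to $q(\bx)$.
The state sequence is independent of the code and of the message.
The receiver knows the states and selects a codeword that maximizes $L(\by|\cdot)$.
Ties count as failures.
\end{assumption}

Any other treatment of ties can only lower the failure probability, so the upper bounds below apply to it as well.
For $\rho\in[0,1]$, Gallager's function for state $s$ is
\begin{equation*}
b(s)=-\ln\sum_y\Big[\sum_x q(x)P_s(y|x)^{\frac{1}{1+\rho}}\Big]^{1+\rho}.
\end{equation*}
For binary symmetric channels with uniform inputs, these are the weights $b_s(\rho)$ of~\cite{HCP14}.
We leave the dependence on $\rho$ implicit and define
\begin{equation*}
W_N=\frac1N\sum_{n=0}^{N-1}b(S_n),
\qquad
g_N(w)=\min\big\{1,e^{-N(w-\rho R)}\big\}.
\end{equation*}
The starting point is Gallager's bound~\cite[Thm.~5.6.1]{Gallager}, conditioned on the states as in~\cite{HCP12,HCP14}.
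We include his argument to keep the article self-contained.

\begin{proposition} \label{proposition:Gallager}
Under Assumption~\ref{assumption:Coding}, for every $\rho\in[0,1]$,
\begin{equation*}
\Pr(\text{failure}\mid S_0,\ldots,S_N)\leq g_N(W_N).
\end{equation*}
\end{proposition}
\begin{IEEEproof}
Fix the states, and set $a=1/(1+\rho)$ and $H(\by)=\sum_{\bx}q(\bx)L(\by|\bx)^a$.
Given that $\bx$ is sent and $\by$ is received, let $p$ be the probability that an independent codeword has likelihood at least $L(\by|\bx)$.
Markov's inequality gives $p\leq H(\by)/L(\by|\bx)^a$, and decoding fails with conditional probability
\begin{equation} \label{equation:Competitors}
1-(1-p)^{M-1}\leq\min\{1,e^{NR}p\}\leq (e^{NR}p)^\rho .
\end{equation}
Average this with weights $q(\bx)L(\by|\bx)$.
Since $1-a\rho=a$ and $H(\by)$ is a product over $n$, the failure probability is at most
\begin{equation*}
e^{\rho NR}\sum_{\by}H(\by)^{1+\rho}
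=e^{\rho NR}\prod_{n=1}^N e^{-b(S_{n-1})}
=e^{-N(W_N-\rho R)}.
\end{equation*}
It is also at most one.
\end{IEEEproof}

\begin{remark}
The left side of~\eqref{equation:Competitors} also gives the exact formula that~\cite[Thm.~1]{HCP14} quotes from~\cite{HPC13}.
Consider uniform inputs and two binary symmetric states with crossover probabilities $\varepsilon_1,\varepsilon_2\in(0,1/2)$.
Suppose that state $s$ is used $n_s$ times and causes $e_s$ errors.
The likelihood is a strictly decreasing function of $\gamma e_1+e_2$, where $\gamma=\ln\frac{1-\varepsilon_1}{\varepsilon_1}\big/\ln\frac{1-\varepsilon_2}{\varepsilon_2}$.
A competing codeword differs from $\by$ in a uniformly random set of positions, so
\begin{equation*}
p=2^{-N}\sum_{\gamma\tilde e_1+\tilde e_2\leq\gamma e_1+e_2}\binom{n_1}{\tilde e_1}\binom{n_2}{\tilde e_2}.
\end{equation*}
The same count with $\gamma=1$ applies to minimum-distance decoding.
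This is the argument of~\cite{HCP12}, and it is not needed below.
\end{remark}

\section{Rare Transitions and the Approximate Bound}
\label{section:RareTransitions}

We now specify how the states evolve.
Time is scaled so that one codeword occupies the interval $[0,1]$.

\begin{assumption} \label{assumption:Sampling}
The states are $S_n=\X(n/N)$, where $\X$ is a finite continuous-time Markov chain with generator $\mathbf{Q}$ and initial state $\X(0)=i$.
The constant $\sigma>0$ satisfies $\sigma\geq\max_s|\mathbf{Q}_{ss}|$.
\end{assumption}

The sequence $\{S_n\}$ thus has transition matrix $\exp(\mathbf{Q}/N)$.
The weighted sum $W_N$ and its continuous-time counterpart are
\begin{equation*}
W_N=\int_0^1 b\big(\X(\lfloor Nt\rfloor/N)\big)\,dt,
\qquad
W=\int_0^1 b\big(\X(t)\big)\,dt .
\end{equation*}

To compare them, we construct $\X$ by uniformization.
Let $Z_0=i,Z_1,Z_2,\ldots$ be a Markov chain with transition matrix $\mathcal{A}=\mathbf{I}+\mathbf{Q}/\sigma$.
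Let $K$ be Poisson with mean $\sigma$, and let $U_1,U_2,\ldots$ be uniform on $(0,1]$, with the chain, $K$ and the $U_m$ mutually independent.
Put
\begin{equation} \label{equation:Uniformization}
\X(t)=Z_{\#\{m\leq K\,:\,U_m\leq t\}},\qquad 0\leq t\leq 1.
\end{equation}
The subscript is a Poisson process of rate $\sigma$.
Hence $\X$ is a Markov chain whose transition matrix over time $t$ is $e^{-\sigma t}\sum_k(\sigma t\mathcal{A})^k/k!=\exp(t\mathbf{Q})$, as required.

\begin{lemma} \label{lemma:Rounding}
Under Assumption~\ref{assumption:Sampling}, for every $N\geq1$ and every monotone function $\varphi:\mathbb{R}\to[0,1]$,
\begin{equation*}
\E\,\big|\varphi(W_N)-\varphi(W)\big|\leq\frac{\sigma(\sigma+1)}{N}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Condition on $K=k$ and on $Z_0,\ldots,Z_k$, and define on $[0,1]^k$ the function
\begin{equation*}
F(u_1,\ldots,u_k)=\int_0^1 b\big(Z_{\#\{m\,:\,u_m\leq t\}}\big)\,dt .
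\end{equation*}
Write $\bar u=\lceil Nu\rceil/N$.
Since $u\leq\lfloor Nt\rfloor/N$ if and only if $\bar u\leq t$, equation~\eqref{equation:Uniformization} gives
\begin{equation*}
W=F(U_1,\ldots,U_k),\qquad W_N=F(\bar U_1,\ldots,\bar U_k).
\end{equation*}
These are equal when $k=0$.

For $k\geq1$, fix all arguments of $F$ but one, and call the free argument $v$.
If $c(t)$ counts the fixed arguments that are at most $t$, then
\begin{equation*}
F=\int_0^v b\big(Z_{c(t)}\big)\,dt+\int_v^1 b\big(Z_{c(t)+1}\big)\,dt .
\end{equation*}
The $k-1$ fixed arguments cut $[0,1]$ into at most $k$ closed intervals, and $c$ is constant inside each of them.
On each interval, $F$ is therefore affine in $v$, and $h(v)=\varphi(F)$ is monotone with values in $[0,1]$.
So the total variation of $h$ is at most $k$.
Let $V_n$ be its variation over the cell $[(n-1)/N,n/N]$.
Inside this cell we have $|h(\bar v)-h(v)|\leq V_n$, and hence
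\begin{equation} \label{equation:OneJump}
\int_0^1|h(\bar v)-h(v)|\,dv\leq\frac1N\sum_{n=1}^N V_n\leq\frac kN .
\end{equation}

Now replace $U_1,\ldots,U_k$ by $\bar U_1,\ldots,\bar U_k$, one at a time.
At step $m$, the variable $U_m$ is uniform and independent of the other arguments $\bar U_1,\ldots,\bar U_{m-1},U_{m+1},\ldots,U_k$.
By~\eqref{equation:OneJump}, the mean absolute change in $\varphi(F)$ at this step is at most $k/N$.
The $k$ steps together contribute at most $k^2/N$, and $\E[K^2]=\sigma(\sigma+1)$.
\end{IEEEproof}

We can now state the main result in the notation of~\cite{HCP14}.
For a channel that starts in state $i$, let $P_{\mathrm{e},S_N|S_0}(j|i)$ be the probability that decoding fails and $S_N=j$.
Define
\begin{equation*}
G_{N,j|i}(w)=\Pr(W_N\leq w,\,S_N=j),
\qquad
G_{j|i}(w)=\Pr(W\leq w,\,\X(1)=j).
\end{equation*}
The Gallager-type bound and its continuous-time approximation are, respectively,
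\begin{equation*}
B_N=\int g_N\,dG_{N,j|i},
\qquad
\tilde B_N=\int g_N\,dG_{j|i}.
\end{equation*}
Both integrals extend over the closed interval $[\min_s b(s),\max_s b(s)]$ and include any atoms.

\begin{theorem} \label{theorem:Main}
Under Assumptions~\ref{assumption:Coding} and~\ref{assumption:Sampling}, for all $N\geq1$, $R\geq0$, $\rho\in[0,1]$ and all states $i,j$,
\begin{equation} \label{equation:Comparison}
P_{\mathrm{e},S_N|S_0}(j|i)\leq B_N,
\qquad
|B_N-\tilde B_N|\leq\frac{\sigma(\sigma+1)}{N}.
\end{equation}
In particular,
\begin{equation} \label{equation:Main}
P_{\mathrm{e},S_N|S_0}(j|i)
\leq\int\min\big\{1,e^{-N(w-\rho R)}\big\}\,dG_{j|i}(w)+\frac{\sigma(\sigma+1)}{N}.
\end{equation}
Moreover, when all parameters other than $N$ are held fixed,
\begin{equation} \label{equation:Limit}
\lim_{N\to\infty}B_N=\lim_{N\to\infty}\tilde B_N=G_{j|i}(\rho R).
\end{equation}
\end{theorem}
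\begin{IEEEproof}
Since $S_N=\X(1)$, we have
\begin{equation*}
B_N=\E\big[g_N(W_N)\mathbf{1}_{\{S_N=j\}}\big],
\qquad
\tilde B_N=\E\big[g_N(W)\mathbf{1}_{\{S_N=j\}}\big].
\end{equation*}
Proposition~\ref{proposition:Gallager} gives the first inequality in~\eqref{equation:Comparison}, and Lemma~\ref{lemma:Rounding} with $\varphi=g_N$ gives the second.
For every $w$, the value $g_N(w)$ decreases to $\mathbf{1}_{\{w\leq\rho R\}}$.
The measure $dG_{j|i}$ does not depend on $N$, so $\tilde B_N\to G_{j|i}(\rho R)$ by bounded convergence.
By~\eqref{equation:Comparison}, $B_N$ has the same limit.
\end{IEEEproof}

\begin{remark}
Proposition~4 of~\cite{HCP14} reads $P_{\mathrm{e},S_N|S_0}(j|i)\lesssim\tilde B_N$.
Its proof specifies what this means, namely the first inequality in~\eqref{equation:Comparison} together with the common limit~\eqref{equation:Limit}.
Theorem~\ref{theorem:Main} thus contains that proposition in full.
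In the arXiv text, the two cases in the displayed formula for $g_N$ are interchanged, and so are those of its limit.
The limit of $\min\{1,e^{-N(w-\rho R)}\}$ is the indicator used above.
\end{remark}

\section{Accuracy of the Approximation}

The error term in Theorem~\ref{theorem:Main} involves only $\sigma$ and $N$.
The integral in~\eqref{equation:Main} may therefore be optimized over $\rho$ separately at each block length, as one does when selecting code parameters.
The rate may also vary with $N$.
Even the generator may vary, and the error term still vanishes as long as $\sigma=o(\sqrt N)$.

No rate has to be excluded.
The chain stays in its initial state throughout $[0,1]$ with probability $e^{\mathbf{Q}_{ii}}$, so $G_{i|i}$ always has an atom at $b(i)$.
When $j=i$ and $\rho R=b(i)$, the continuity condition used in~\cite{HCP14} fails, whereas Theorem~\ref{theorem:Main} applies unchanged.
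Convergence in distribution, which is an ingredient of the earlier proof, now comes out as a consequence.
Taking $\varphi$ to be the indicator of a half-line in Lemma~\ref{lemma:Rounding} yields
\begin{equation*}
\sup_w\big|G_{N,j|i}(w)-G_{j|i}(w)\big|\leq\frac{\sigma(\sigma+1)}{N}.
\end{equation*}

The order $1/N$ in the comparison of $B_N$ with $\tilde B_N$ cannot be improved under our assumptions.
To see this, take two binary symmetric states with $\varepsilon_1<\varepsilon_2\leq1/2$, uniform inputs and $\rho>0$, so that $\Delta=b(1)-b(2)>0$.
Let the chain start in state $i=2$ and move to the absorbing state $j=1$ at an exponential time $T$ of rate $\sigma$.
Choose $R$ so that $\rho R=b(1)-\Delta/2$.
On the event $\{S_N=1\}=\{T\leq1\}$,
\begin{equation*}
W_N=b(1)-\Delta\bar T\leq b(1)-\Delta T=W,
\end{equation*}
and hence $g_N(W_N)\geq g_N(W)$.
If $N$ is even and $\frac12-\frac1N<T\leq\frac12-\frac1{2N}$, then $g_N(W_N)=1$ and $g_N(W)\leq e^{-\Delta/2}$.
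The density of $T$ is at least $\sigma e^{-\sigma/2}$ on this interval.
It follows that, for even $N$,
\begin{equation*}
B_N-\tilde B_N\geq\frac{\sigma e^{-\sigma/2}\big(1-e^{-\Delta/2}\big)}{2N}.
\end{equation*}

Finally, the guarantee is additive, as is the limit statement in~\cite{HCP14}.
It is informative only when $N>\sigma(\sigma+1)$, and it makes no claim about the ratio $B_N/\tilde B_N$ at rates where both quantities are exponentially small.

\section{Conclusion}

For random codes over a sampled finite-state Markov channel whose states are known at the receiver, the approximate error bound of~\cite{HCP14} follows from Gallager's inequality and one rounding estimate.
That estimate uses only the monotonicity and boundedness of the conditional error bound.
Nothing has to be known about the distribution of the occupation times, which enters only when the bound is evaluated numerically.
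The same argument supplies the additive correction $\sigma(\sigma+1)/N$ that turns the approximation into an upper bound at every block length.

\begin{thebibliography}{99}

\bibitem{Fano}
R.~M. Fano, \emph{Transmission of Information}. Cambridge, MA: MIT Press, 1961.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York: Wiley, 1968.

\bibitem{HCP12}
F.~Hamidi-Sepehr, J.-F. Chamberland, and H.~D. Pfister, ``On the performance of random block codes over finite-state fading channels,'' arXiv:1202.0813, 2012.

\bibitem{Pedler}
P.~J. Pedler, ``Occupation times for two state Markov chains,'' \emph{J. Appl. Probab.}, vol.~8, pp. 381--390, 1971.

\bibitem{HCP14}
F.~Hamidi-Sepehr, J.-F. Chamberland, and H.~D. Pfister, ``On the performance of short block codes over finite-state channels in the rare-transition regime,'' arXiv:1403.7232, 2014. All numbering and comparisons refer to this version.

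\bibitem{Billingsley}
P.~Billingsley, \emph{Convergence of Probability Measures}. New York: Wiley, 1968.

\bibitem{Sericola}
B.~Sericola, ``Occupation times in Markov processes,'' \emph{Stochastic Models}, vol.~16, pp. 479--510, 2000.

\bibitem{Jensen}
A.~Jensen, ``Markoff chains as an aid in the study of Markoff processes,'' \emph{Skand. Aktuarietidskr.}, vol.~36, pp. 87--91, 1953.

\bibitem{SouzaGail}
E.~de~Souza~e~Silva and H.~R. Gail, ``Calculating availability and performability measures of repairable computer systems using randomization,'' \emph{J. ACM}, vol.~36, pp. 171--193, 1989.

\bibitem{Lindeberg}
J.~W. Lindeberg, ``Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung,'' \emph{Math. Z.}, vol.~15, pp. 211--225, 1922.

\bibitem{PolyaSzego}
G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis I}. Berlin: Springer, 1972, Part Two, Ch.~1.

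\bibitem{GK}
I.~Ganychenko and A.~Kulik, ``Weak approximation rates for integral functionals of Markov processes,'' arXiv:1510.01854, 2015.

\bibitem{Avikainen}
R.~Avikainen, ``Convergence rates for approximations of functionals of SDEs,'' arXiv:0712.3635, 2007.

\bibitem{Pemmasani}
A.~Pemmasani, ``Occupation counts of rarely switching Markov chains: stratified local laws, support selection and the boundary layer,'' arXiv:2610.09258, 2026.

\bibitem{HPC13}
F.~Hamidi-Sepehr, H.~D. Pfister, and J.-F. Chamberland, ``Delay-sensitive communication over fading channel: queueing behavior and code parameter selection,'' arXiv:1309.3307, 2013.

\end{thebibliography}

\end{document}
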